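# Covariance approximation and optimal quadrature rates for holomorphic maps on Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic quadrature for a centred Gaussian measure on a separable Banach space. The integrands are holomorphic on a strip around the space and grow at most exponentially. Let $\kappa$ be the supremum of the worst-case algebraic rates attainable in the number of integrand evaluations. Let $s$ be the rate of finite rank approximation of the covariance in the projective tensor norm, and $\sigma$ the best mean truncation rate of a series representation.

We prove that $\kappa=s$ whenever $s>1$, so that holomorphic integrands have the same optimal rate as quadratic forms. For $s\le1$ and $\sigma>0$ we prove $2\sigma/(1+2\sigma-s)\le\kappa\le s$, and the lower bound is attained for all $0<2\sigma<s<1$. In spaces of type 2, and for Hölder continuous Gaussian fields on bounded Lipschitz domains with the supremum norm, $\kappa=s=2\sigma$. For Matérn fields of any smoothness $\nu>0$ in dimension $d$ this gives $\kappa=2\nu/d$. Every rate below twice the Gaussian truncation rate of a series is also attained when its coefficients are independent, centred and bounded by one. Only evaluations are counted, and the rules are not claimed to be numerically stable.

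Key words: infinite-dimensional quadrature, Gaussian measures, holomorphy, projective tensor norm, rough random fields

## 1 Introduction

Many expectations in uncertainty quantification have the form

$$\int_Z u(x)\,\mathrm d\mu(x)=\mathbb E\,u(a),\qquad a=\sum_{j\in\mathbb N}y_j\psi_j. \tag{1.1}$$

Here $Z$ is a Banach space of input data, $\psi_j\in Z$, the $y_j$ are independent random variables, and $u$ maps the data to the solution of an operator equation. We ask how fast the error in (1.1) can decrease with the number $N$ of evaluations of $u$.

If $u$ is merely Lipschitz, deterministic quadrature is equivalent to quantization, and for typical Gaussian measures its error decays logarithmically [7]. Algebraic rates become possible when $u$ is holomorphic. Suppose that the $y_j$ are uniform on $[-1,1]$ and $(\|\psi_j\|)_j\in\ell^p$ with $p<1$. Then the polynomial chaos coefficients of the integrand are $p$-summable [6], and higher order quasi-Monte Carlo rules converge with rate $1/p$ [8]. Zech and Schwab [21] obtained the rate $2/p-1$ for Smolyak quadrature. They used that a monomial in which some variable has exponent one does not contribute to the error.

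In [21, Sec. 5] they anticipated similar gains for localized $\psi_j$ and for Gaussian parameters. Gaussian sparse grids are analyzed in [4, 9, 10]. Under the localization condition of [1], namely $\sup_x\sum_j\rho_j|\psi_j(x)|<\infty$ with $(\rho_j^{-1})_j\in\ell^q$, the best rate known to us is $2/q-1/2$ [9]. All these conditions concern a particular expansion. For the Brownian bridge, for instance, the localization condition holds for the Lévy–Ciesielski expansion, whereas the Karhunen–Loève expansion is not covered [11]. They do not identify the property of the measure $\mu$ that decides the rate.

Our purpose is to identify this property for Gaussian measures and integrands holomorphic on a strip around $Z$ with at most exponential growth. Let $\kappa$, $s$ and $\sigma$ be the optimal rates of quadrature, of finite rank approximation of the covariance, and of series truncation (Def. 2.2). Thm. 3.3 states that

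$$\kappa=s\quad\text{if }s>1,\qquad\qquad \frac{2\sigma}{1+2\sigma-s}\le\kappa\le s\quad\text{if }s\le1,\ \sigma>0. \tag{1.2}$$

By Thm. 3.5, the lower bound is attained whenever $0<2\sigma<s<1$. The threshold $s=1$ therefore cannot be lowered in general Banach spaces. It disappears in spaces of type 2 and for Hölder continuous fields on bounded Lipschitz domains, where $\kappa=s=2\sigma$ (Cor. 3.4).

This accounts for both features of the rate in [21]. The condition $(\|\psi_j\|)_j\in\ell^p$ gives $s\ge2/p-1$, and this number exceeds one exactly when $p<1$. For $1\le p<2$, every rate below $2/p-1$ remains attainable in the two settings just named. In other spaces $\kappa$ can be arbitrarily small for any $p\in(1,2)$. Thm. 3.6 gives a corresponding upper error bound for bounded parameters.

The main difficulty comes from rough inputs. Accuracy $e^{-J}$ involves frequencies of size $J$ and fluctuations of size $\sqrt J$, and a single Taylor expansion does not control both. We expand $u$ in frequency along a subspace $V\subset Z$ of dimension $o(J/\log J)$. This produces $e^{o(J)}$ pieces, each a plane wave times a function that varies slowly along $V$. We choose $V$ so that the input is strongly concentrated modulo $V$, and each slowly varying factor can then be replaced by a polynomial. The plane wave only shifts the mean into the complex domain, so the cancellation used in [21] survives.

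Several ingredients have precedents. The choice of $V$ rests on an inequality of Pajor and Tomczak-Jaegermann [17], and the frequency expansion is a windowed Fourier transform. Li and Zhang [15] used dyadic blocks in multilinear Taylor expansions to settle a question of Cohen and DeVore [5] on Kolmogorov widths of holomorphic images of compact sets. Exactness of degree $2k+1$ in $n$ variables with $O(n^k)$ nodes is found in [16]. Doubling of the *truncation* rate under the expectation is known for lognormal problems [3].

Our bounds are worst-case statements about the number of evaluations. They lose an arbitrarily small amount in the exponent. The rules use difference quotients, and we bound neither their weights nor their arithmetic cost.

### 1.1 Outline

Section 2 introduces the three rates, compares them, and proves the frequency decomposition, Thm. 2.6. Section 3 contains the quadrature theorems and the example showing sharpness. Section 4 treats summable expansions and rough random fields.

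### 1.2 Notation and preliminaries

Throughout, $Z\neq\{0\}$ is a real separable Banach space, $|\cdot|$ is the Euclidean norm, and $g_1,g_2,\dots$ are independent standard normal variables. The derivative in direction $z\in Z$ is $\partial_z$. Positive constants $C,c$ may change from line to line. They never depend on the integrand or on the discretization parameters, and all $o(J)$ terms are uniform in the integrand.

We write $\|\cdot\|_\pi$ for the norm of the projective tensor product $Z\hat\otimes_\pi Z$, whose dual consists of the bounded bilinear forms. A tensor has *rank at most $n$* if it equals $\sum_{i\le n}w_i\,x_i\otimes x_i$ with $w_i\in\mathbb R$, $x_i\in Z$.

We use the following standard facts [14, 18]. Every centred Gaussian vector $b$ in $Z$ has the law of $\sum_jg_jAe_j$ for an operator $A:\ell^2\to Z$. The series converges almost surely and in every $L^p$, $p<\infty$. Such operators form a Banach space under $\|A\|_{\rm G}:=\mathbb E\|b\|$, and for bounded $B:\ell^2\to\ell^2$,

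$$\sqrt{2/\pi}\,\|A\|\le\|A\|_{\rm G}\le\sqrt{\operatorname{rank}A}\,\|A\|,\qquad\|AB\|_{\rm G}\le\|A\|_{\rm G}\|B\|,\qquad\mathbb E\|b\|^2\le C\|A\|_{\rm G}^2. \tag{1.3}$$

For every continuous norm $|\cdot|_*$ on $Z$ and $t\ge0$, Gaussian concentration gives

$$\log\mathbb E\,e^{t|b|_*}\le t\,\mathbb E|b|_*+\frac{t^2}2\sup_{|c|\le1}|Ac|_*^2. \tag{1.4}$$

The space $Z$ has *type 2* if $\mathbb E\|\sum_ig_iz_i\|\le C(\sum_i\|z_i\|^2)^{1/2}$ for all finite families. Examples are Hilbert spaces and $L^q$ for $2\le q<\infty$.

## 2 Holomorphic integrands and Gaussian inputs

### 2.1 Three convergence rates

Fix $\varepsilon,\alpha>0$. All results hold for every such choice.

**Assumption 2.1** (Strip holomorphy). *The function $u$ is holomorphic on $\{x+\mathrm ix':x,x'\in Z,\ \|x'\|<\varepsilon\}$ and satisfies $|u(x+\mathrm ix')|\le e^{\alpha\|x\|}$ there.*

Let $\mathcal H$ be the class of these functions. Cauchy's estimate on a polydisc with radii $\varepsilon/(3J\|z_i\|)$ shows that, for $u\in\mathcal H$, $p\le J$ and $\|x'\|\le\varepsilon/2$,

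$$|\partial_{z_1}\cdots\partial_{z_p}u(x+\mathrm ix')|\le e^{\alpha(\|x\|+\varepsilon)}(3J/\varepsilon)^p\prod_{i\le p}\|z_i\|. \tag{2.1}$$

**Definition 2.2.** *Let $a$ be a centred Gaussian vector in $Z$ with covariance $\Gamma=\mathbb E[a\otimes a]$. Set*

$$e_N:=\inf_{x_i\in Z,\ w_i\in\mathbb C}\ \sup_{u\in\mathcal H}\Big|\mathbb Eu(a)-\sum_{i=1}^Nw_iu(x_i)\Big|,\qquad\gamma_n:=\inf_{\operatorname{rank}T\le n}\|\Gamma-T\|_\pi,\qquad l_n:=\inf\mathbb E\|a''\|.$$

*The last infimum is over independent centred Gaussian vectors $a',a''$ such that $a'+a''$ has the law of $a$ and $a'$ lies in a subspace of dimension at most $n$. The rate of a sequence $(t_n)$ is $\sup\{r\ge0:\sup_nn^rt_n<\infty\}\in[0,\infty]$. We denote the rates of $(e_N)$, $(\gamma_n)$, $(l_n)$ by $\kappa$, $s$, $\sigma$.*

We also use $e_N$, $\gamma_n$, $\kappa$ and $s$ for non-Gaussian $a$. By the Hahn–Banach theorem, an error bound for a rule on $\mathcal H$ holds for Banach space valued integrands satisfying Assumption 2.1 in norm. Since $\mathcal H$ is convex and balanced, adaptive or nonlinear deterministic algorithms do not improve $\kappa$ [19, Ch. 4].

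**Lemma 2.3.** *If $a$ is any random vector with $\mathbb Ee^{\alpha\|a\|}<\infty$, then $\gamma_N\le Ce_N$. In particular $\kappa\le s$.*

*Proof.* Let $B$ be a real bilinear form of norm at most one. On the strip, $|B(z,z)|\le(\|\operatorname{Re}z\|+\varepsilon)^2$, so $z\mapsto B(z,z)$ lies in $C\mathcal H$. A rule with worst-case error $e$ thus satisfies $|\mathbb EB(a,a)-\sum_i(\operatorname{Re}w_i)B(x_i,x_i)|\le Ce$. Take the supremum over $B$. □

**Lemma 2.4.** *For every centred Gaussian vector, $2\sigma\le s\le2\sigma+1$. Moreover, $s=2\sigma$ in each of the following cases:*

*(i) $Z$ has type 2;*

*(ii) $Z=C(\overline D)$ for a bounded Lipschitz domain $D\subset\mathbb R^d$, and $a\in C^t(\overline D)$ almost surely for some $t\in(0,1)$.*

*Proof.* The bound $\gamma_n\le\mathbb E\|a''\|^2$ and (1.3) give $2\sigma\le s$.

1st Step: Let $A$ represent $a$. Let $A_n$ be an operator of rank at most $n$, and $\Pi$ the orthogonal projection onto its kernel. Then $A(I-\Pi)$ and $A\Pi=(A-A_n)\Pi$ represent an admissible pair $a',a''$. Hence

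$$l_n\le\|A\Pi\|_{\rm G}\le\|A-A_n\|_{\rm G}. \tag{2.2}$$

Now let $\gamma_n<\delta$. We can write $\Gamma=\sum_{i\le n}w_ix_i\otimes x_i+\sum_iz_i'\otimes z_i''$ with $\|z_i'\|=\|z_i''\|$ and $\sum_i\|z_i'\|^2<\delta$. List all the vectors $z_i'/\sqrt2$ and $z_i''/\sqrt2$ as $(z_i)$. Then $\sum_i\|z_i\|^2<\delta$, and

$$|A^*\xi|^2=\mathbb E\,\xi(a)^2\le\sum_{i\le n}|w_i|\,\xi(x_i)^2+\sum_i\xi(z_i)^2\qquad\forall\,\xi\in Z^*.$$

We use Douglas' factorization argument. The map $\big((|w_i|^{1/2}\xi(x_i))_i,(\xi(z_i))_i\big)\mapsto A^*\xi$ is well defined and extends to a contraction $\mathbb R^n\oplus\ell^2\to\ell^2$. Taking adjoints yields

$$A=A_n+WB,\qquad\operatorname{rank}A_n\le n,\quad\|B\|\le1,\quad We_i=z_i. \tag{2.3}$$

2nd Step: By (2.3), $\|A-A_n\|\le\sqrt\delta$. If $1<s'<s$, we can therefore arrange $\|A-A_n\|\le Cn^{-s'/2}$. Then (1.3) gives $\|A_{2n}-A_n\|_{\rm G}\le Cn^{(1-s')/2}$. Dyadic summation and (2.2) yield $l_n\le Cn^{(1-s')/2}$, and so $s\le2\sigma+1$.

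In case (i), $\|A-A_n\|_{\rm G}\le\|W\|_{\rm G}\le C\sqrt\delta$. Thus $l_n^2\le C\gamma_n$ and $s=2\sigma$.

3rd Step: In case (ii), let $0<s'<s$ and $2\le q<\infty$. Embedding $Z$ into $L^q(D)$ increases $\gamma_n$ by at most a constant factor. The preceding argument, applied in $L^q(D)$, gives an orthogonal projection $\Pi$ of corank at most $n$ such that the vector $a''$ represented by $A\Pi$ satisfies $\mathbb E\|a''\|_{L^q}\le Cn^{-s'/2}$. Jensen's inequality and Fernique's theorem give $\mathbb E\|a''\|_{C^t}\le\mathbb E\|a\|_{C^t}<\infty$. Combine Hölder's inequality with the interpolation inequality

$$\|f\|_\infty\le C\|f\|_{L^q}^{1-\vartheta}\|f\|_{C^t}^{\vartheta},\qquad\vartheta=\frac d{d+qt}.$$

This gives $l_n\le Cn^{-(1-\vartheta)s'/2}$. Let $q\to\infty$ and $s'\to s$. □

### 2.2 Concentration modulo a subspace

Fix $\rho>1$. For $J\in\mathbb N$ and a subspace $V\subset Z$ of dimension $k\in\{1,\dots,J\}$, define

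$$\tau:=(kJ)^{1/4},\qquad K:=\rho\,(3J/\varepsilon+\tau),\qquad|z|_V:=\inf_{v\in V}\big(2K\|z-v\|+\tau\|v\|\big). \tag{2.4}$$

Then $k\le\tau^2\le J$, $K\le CJ$ and $\|z\|\le|z|_V\le2K\|z\|$. In the rest of this section, constants depend only on $\varepsilon,\alpha,\rho$.

**Lemma 2.5.** *Let $b$ be a centred Gaussian vector, $\beta=\mathbb E\|b\|$, $t\ge0$, and $m\in\{1,\dots,J\}$.*

*(i) If $b\in V$ almost surely, then $\log\mathbb Ee^{t|b|_V}\le t\beta\tau+(t\beta\tau)^2$.*

*(ii) There is a subspace $V_m(b)$ of dimension at most $m$, depending only on $m$ and the law of $b$, such that for $V\supseteq V_m(b)$,*

$$\log\mathbb E\,e^{t|b|_V}\le C\Big(Jt\beta+\frac{(Jt\beta)^2}m\Big).$$

*Proof.* Item (i) follows from $|b|_V\le\tau\|b\|$, (1.3) and (1.4).

For (ii), let $A$ represent $b$. We need the estimate of [17], whose short proof we recall. Let $b_1,\dots,b_m$ be independent copies of $b$. Symmetrization and the contraction principle [14, Thm. 4.12] give

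$$\mathbb E\sup_{\|\xi\|\le1}\Big|\frac1m\sum_{i\le m}|\xi(b_i)|-\sqrt{2/\pi}\,|A^*\xi|\Big|\le\frac4m\,\mathbb E\Big\|\sum_{i\le m}b_i\Big\|=\frac{4\beta}{\sqrt m}.$$

Fix a realization for which the supremum is at most $4\beta/\sqrt m$, and let $V_m(b)$ be its span. Every $\xi$ of norm at most one that annihilates $V_m(b)$ satisfies $|A^*\xi|\le6\beta/\sqrt m$. By duality, $\operatorname{dist}(Ac,V_m(b))\le6\beta/\sqrt m$ for $|c|\le1$. A nearest point has norm at most $2\|Ac\|\le3\beta$. Therefore

$$|Ac|_V\le12K\beta/\sqrt m+3\tau\beta\le CJ\beta/\sqrt m.$$

Since $\mathbb E|b|_V\le2K\beta$, the claim follows from (1.4). □

### 2.3 Frequency decomposition along a subspace

In (2.1), each derivative costs a factor of order $J$. The next theorem reduces this factor to $\tau$ for directions in $V$.

**Theorem 2.6.** *There is $J_0$ such that the following holds for $J\ge J_0$ and every $V$ as in (2.4). There exist index sets $\mathcal G'\subseteq\mathcal G$ with $|\mathcal G|=(2J^6+1)^k$, points $v_t\in V$, functionals $\xi_\omega\in Z^*$ and numbers $c_{\omega,t}\in\mathbb C$ such that, for every $u\in\mathcal H$, the functions*

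$$f_\omega(x):=e^{-\mathrm i\xi_\omega(x)}\sum_{t\in\mathcal G}c_{\omega,t}\,u(x+v_t),\qquad\omega\in\mathcal G', \tag{2.5}$$

*satisfy, for all $x,z_i\in Z$ and $0\le p\le J$,*

$$\Big|u(x)-\sum_{\omega\in\mathcal G'}e^{\mathrm i\xi_\omega(x)}f_\omega(x)\Big|\le|\mathcal G|\,\rho^{-J}e^{C\tau^2+\alpha\|x\|}, \tag{2.6}$$

$$|\partial_{z_1}\cdots\partial_{z_p}f_\omega(x)|\le e^{C\tau^2+\alpha\|x\|}\prod_{i\le p}|z_i|_V. \tag{2.7}$$

*Proof.* We first construct continuous frequency components, then discretize them, and finally treat large and small frequencies separately.

1st Step: By John's theorem there is a linear bijection $M:\mathbb R^k\to V$ with

$$\tau k^{-1/2}|t|\le\|Mt\|\le\tau|t|.$$

Let $\varphi$ be the standard Gaussian density on $\mathbb R^k$. For $\omega\in\mathbb R^k$ set

$$u_\omega(x):=\int_{\mathbb R^k}\varphi(t)\,e^{-\mathrm i\omega\cdot t}\,u(x+Mt)\,\mathrm dt.$$

Let $\xi_\omega\in Z^*$ be a norm preserving extension of the functional $Mt\mapsto\omega\cdot t$, and put $\nabla_z:=\partial_z-\mathrm i\xi_\omega(z)$. For $v=M\theta$, integration by parts shows that applying $\nabla_v$ to $u_\omega$ replaces $\varphi$ by $-\partial_\theta\varphi$.

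The integral $\int|\partial_{\theta_1}\cdots\partial_{\theta_r}\varphi|^2/\varphi$ is the permanent of the Gram matrix of $\theta_1,\dots,\theta_r$, so it is at most $r!\prod_i|\theta_i|^2$. Moreover, $\sqrt J|\theta|\le\tau\|M\theta\|$ and

$$\int\varphi(t)e^{2\alpha\tau|t|}\,\mathrm dt\le2^{k/2}e^{4\alpha^2\tau^2}\le e^{C\tau^2}.$$

Hence (2.1) and the Cauchy–Schwarz inequality give, for $p,r\le J$ and $v_1,\dots,v_r\in V$,

$$|\partial_{z_1}\cdots\partial_{z_p}\nabla_{v_1}\cdots\nabla_{v_r}u_\omega(x)|\le e^{C\tau^2+\alpha\|x\|}\prod_{i\le p}\frac{3J\|z_i\|}\varepsilon\prod_{i\le r}\tau\|v_i\|. \tag{2.8}$$

2nd Step: Put $h:=(2\pi/(2J^6+1))^{1/2}$, $\mathcal G:=h\{-J^6,\dots,J^6\}^k$ and

$$\tilde u_\omega(x):=h^k\sum_{t\in\mathcal G}\varphi(t)\,e^{-\mathrm i\omega\cdot t}\,u(x+Mt).$$

For $t\in\mathcal G$, the sum $\sum_{\omega\in\mathcal G}e^{-\mathrm i\omega\cdot t}$ equals $|\mathcal G|$ if $t=0$ and vanishes otherwise. Since $h^k\varphi(0)=|\mathcal G|^{-1/2}$,

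$$u=|\mathcal G|^{-1/2}\sum_{\omega\in\mathcal G}\tilde u_\omega. \tag{2.9}$$

We claim that for $\omega\in\mathcal G$, $p\le J$ and $J\ge J_0$,

$$|\partial_{z_1}\cdots\partial_{z_p}(\tilde u_\omega-u_\omega)(x)|\le e^{-cJ^2+\alpha\|x\|}\prod_{i\le p}\|z_i\|. \tag{2.10}$$

Let $F(t)$ be $\varphi(t)\,\partial_{z_1}\cdots\partial_{z_p}u(x+Mt)$ divided by the right-hand side of (2.1), and let $\delta=\varepsilon/(2\tau)$. Then $F$ is holomorphic near $\{|\operatorname{Im}t|\le\delta\}$, with $|F(t+\mathrm it')|\le C\varphi(t)e^{\alpha\tau|t|}$ for $|t'|\le\delta$. Shifting the contour gives $|\hat F(\zeta)|\le e^{C\tau^2-\delta|\zeta|}$ for $\hat F(\zeta)=\int F(t)e^{-\mathrm i\zeta\cdot t}\mathrm dt$. By Poisson summation,

$$h^k\sum_{t\in h\mathbb Z^k}F(t)e^{-\mathrm i\omega\cdot t}-\hat F(\omega)=\sum_{n\in\mathbb Z^k\setminus\{0\}}\hat F(\omega+2\pi n/h).$$

Each coordinate of $\omega$ has modulus at most $\pi/h$, and $\tau\sqrt k\le J$. Thus

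$$\delta\,|\omega+2\pi n/h|\ge\frac{\delta\pi}{h\sqrt k}\,\|n\|_{\ell^1}\ge cJ^2\|n\|_{\ell^1},$$

and the last sum is at most $Ck\,e^{C\tau^2-cJ^2}$ in modulus.

Points of $h\mathbb Z^k\setminus\mathcal G$ satisfy $|t|\ge\pi/h\ge J^3$. Also $|F(t)|\le e^{C\tau^2-|t|^2/4}$ and $h^k\sum_{t\in h\mathbb Z^k}e^{-|t|^2/8}\le C^k$. These points therefore contribute at most $e^{C\tau^2-J^6/8}$. Since $e^{C\tau^2}(3J/\varepsilon)^p\le e^{CJ\log J}$, (2.10) follows.

3rd Step: Define $\mathcal G':=\{\omega\in\mathcal G:\|\xi_\omega\|\le K\}$ and $f_\omega:=|\mathcal G|^{-1/2}e^{-\mathrm i\xi_\omega}\tilde u_\omega$. These functions have the form (2.5).

For $\omega\in\mathcal G\setminus\mathcal G'$ there is a unit vector $v\in V$ with $\xi_\omega(v)>K$. Expanding $(\mathrm i\xi_\omega(v))^J=(\partial_v-\nabla_v)^J$ and using (2.8), we get

$$|u_\omega(x)|\le e^{C\tau^2+\alpha\|x\|}\Big(\frac{3J/\varepsilon+\tau}K\Big)^J=e^{C\tau^2+\alpha\|x\|}\rho^{-J}.$$

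Together with (2.9) and (2.10), this proves (2.6).

For $\omega\in\mathcal G'$ use $\partial_z(e^{-\mathrm i\xi_\omega}f)=e^{-\mathrm i\xi_\omega}\nabla_zf$ and

$$\nabla_z=\partial_{z-v}-\mathrm i\xi_\omega(z-v)+\nabla_v,\qquad v\in V.$$

By (2.8), each such operator contributes a factor at most $(3J/\varepsilon+K)\|z-v\|+\tau\|v\|$. Minimizing over $v$ proves (2.7) for $e^{-\mathrm i\xi_\omega}u_\omega$. By (2.10), replacing $u_\omega$ by $\tilde u_\omega$ adds at most $(1+K)^Je^{-cJ^2+\alpha\|x\|}\prod_i\|z_i\|$. For large $J$ this is at most $e^{\alpha\|x\|}\prod_i|z_i|_V$. □

## 3 Quadrature

Let $\mathcal P_J$ be the space of continuous complex valued polynomials on $Z$ of degree less than $J$, with the norm

$$\|P\|_V:=\max_{0\le p<J}\ \sup_{|z_i|_V\le1}|\partial_{z_1}\cdots\partial_{z_p}P(0)|.$$

Let $P_\omega\in\mathcal P_J$ be the Taylor polynomial of $f_\omega$ at the origin.

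**Lemma 3.1.** *Let $a$ be a random vector. Let $V=V_J$ be subspaces with $\dim V=o(J/\log J)$ such that $\mathbb Ee^{t|a|_V}\le e^{o(J)}$ for each fixed $t>0$. Then $|\mathcal G|\le e^{o(J)}$, $\|P_\omega\|_V\le e^{o(J)}$, and*

$$\Big|\mathbb Eu(a)-\sum_{\omega\in\mathcal G'}\mathbb E\big[e^{\mathrm i\xi_\omega(a)}P_\omega(a)\big]\Big|\le\rho^{-J}e^{o(J)}\qquad\forall\,u\in\mathcal H.$$

*Proof.* We have $\tau^2=o(J)$ and $\log|\mathcal G|=o(J)$. The bound (2.7) controls $\|P_\omega\|_V$, and with Taylor's formula it gives

$$|f_\omega(a)-P_\omega(a)|\le e^{C\tau^2+\alpha\|a\|}\frac{|a|_V^J}{J!}\le\rho^{-J}e^{C\tau^2+(\alpha+\rho)|a|_V}.$$

Take expectations, sum over $\omega$, and use (2.6). □

**Remark 3.2.** Let $\Psi:\mathbb R^n\to Z$ be a polynomial map and $\boldsymbol\nu\in\mathbb N_0^n$. The derivatives $\partial^{\boldsymbol\nu'}(f_\omega\circ\Psi)(0)$, $\boldsymbol\nu'\le\boldsymbol\nu$, are limits of forward difference quotients on a common grid of $\prod_i(\nu_i+1)$ points. The convergence is uniform in $u\in\mathcal H$, because (2.1) and (2.5) bound the derivatives of $f_\omega$ of each order uniformly on bounded sets. Any fixed linear combination of these derivatives can thus be approximated to any prescribed accuracy, uniformly on $\mathcal H$, by a rule with $|\mathcal G|\prod_i(\nu_i+1)$ values of $u$.

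### 3.1 Convergence for Gaussian measures

**Theorem 3.3.** *Let $a$ be a centred Gaussian vector in a separable Banach space, with $\kappa,s,\sigma$ as in Def. 2.2.*

*(i) If $s>1$, then $\kappa=s$.*

*(ii) If $s\le1$ and $\sigma>0$, then $\dfrac{2\sigma}{1+2\sigma-s}\le\kappa\le s$.*

*Proof.* Lemma 2.3 gives $\kappa\le s$. By Lemma 2.4, $\sigma>0$ in case (i) as well, and in case (ii) the asserted lower bound is at most $s$. Choose positive numbers $\sigma'<\sigma$, $s'<s$ and $\kappa'<s'$ such that

$$s'\ge1\qquad\text{or}\qquad\kappa'(1+2\sigma'-s')<2\sigma'. \tag{3.1}$$

In both cases $\kappa'$ can be taken to approach the asserted lower bound. It suffices to prove $\kappa\ge\kappa'$. Set $\rho:=2^{\kappa'}$.

1st Step: We choose the parameters. There is $x_*>0$ with

$$x_*(\kappa'-2\sigma')<2\sigma',\qquad x_*(s'-\kappa')>1-s'.$$

If $s'\ge1$, any small $x_*$ will do. Otherwise (3.1) allows us to take $x_*$ slightly larger than $(1-s')/(s'-\kappa')$. Both inequalities are strict. Hence there is $\eta\in(0,1)$ such that, with $m:=\lceil J^{1-\eta}\rceil$ and $\ell_*:=\lfloor x_*\log_2J\rfloor$,

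$$\rho^\ell(2^\ell m)^{-2\sigma'}\le J^{-2\eta}\quad(0\le\ell\le\ell_*),\qquad\qquad J^2\sum_{\ell>\ell_*}\rho^\ell(2^\ell m)^{-s'}\le CJ^{1-\eta}. \tag{3.2}$$

We take $J$ large, so that in particular $\ell_*<J$.

2nd Step: We approximate $\Gamma$ in one way at low ranks and in another at high ranks.

For $0\le\ell\le\ell_*$, choose a decomposition $a_\ell'+a_\ell''$ as in Def. 2.2 with $n=2^\ell m$ and $\mathbb E\|a_\ell''\|\le C(2^\ell m)^{-\sigma'}$. For $1\le\ell\le\ell_*$, let $R_\ell$ be the covariance of $a_\ell''$. For $\ell_*<\ell<J$, choose $R_\ell$ from the definition of $\gamma_{2^\ell m}$, with $\|R_\ell\|_\pi\le C(2^\ell m)^{-s'}$. In both cases $\Gamma-R_\ell$ has rank at most $2^\ell m$.

Put $R_0:=\Gamma$, $R_J:=0$ and $T_\ell:=R_{\ell-1}-R_\ell$. Then $\sum_{\ell=1}^JT_\ell=\Gamma$, and $T_\ell$ has rank at most $2^{\ell+1}m$ for $\ell<J$. Summation by parts gives

$$\sum_{\ell=1}^J\zeta^\ell T_\ell=\zeta\,\Gamma+\sum_{\ell=1}^{J-1}(\zeta^{\ell+1}-\zeta^\ell)R_\ell. \tag{3.3}$$

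Let $V$ be a nonzero subspace of dimension at most $(\ell_*+2)m$ that contains the support of $a_0'$ and the spaces $V_m(a_\ell'')$, $0\le\ell\le\ell_*$. Its dimension is $O(J^{1-\eta}\log J)$. For each fixed $t>0$, Lemma 2.5 and (3.2) give

$$\log\mathbb E\,e^{t\rho^{\ell/2}|a_\ell''|_V}\le CJ^{1-\eta}\quad(0\le\ell\le\ell_*),\qquad\log\mathbb E\,e^{t|a|_V}\le C(\tau^2+J^{1-\eta})=o(J). \tag{3.4}$$

The second bound uses the independence of $a_0'$ and $a_0''$. Thus Lemma 3.1 applies.

3rd Step: We approximate $\mathbb E[e^{\mathrm i\xi(a)}P(a)]$, uniformly in $\xi\in Z^*$, for $P\in\mathcal P_J$.

The operators $\partial_z$ on $\mathcal P_J$ commute, are nilpotent, and have norm at most $|z|_V$. Moreover, $P(z)=(e^{\partial_z}P)(0)$. The assignment $z\otimes z'\mapsto\partial_z\partial_{z'}$ extends to a linear map $T\mapsto\Delta_T$ with

$$\|\Delta_T\|\le4K^2\|T\|_\pi. \tag{3.5}$$

If $b$ is centred Gaussian with covariance $T$, then $\mathbb Ee^{\lambda\partial_b}=e^{\lambda^2\Delta_T/2}$ for $\lambda\in\mathbb C$. For finite Gaussian sums this is the moment generating function of the $g_j$, and the general case follows by convergence in $L^p$. Consequently

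$$\|e^{w\Delta_T/2}\|\le\mathbb E\,e^{|w|^{1/2}|b|_V}\qquad\forall\,w\in\mathbb C. \tag{3.6}$$

The same computation gives, with $z_\xi:=\mathbb E[\xi(a)a]$,

$$\mathbb E\big[e^{\mathrm i\xi(a)}P(a)\big]=\big(S_\xi\,e^{\Delta_\Gamma/2}P\big)(0),\qquad S_\xi:=e^{-\mathbb E\xi(a)^2/2}\,e^{\mathrm i\partial_{z_\xi}}. \tag{3.7}$$

Choose a linear functional $\chi$ with $|\chi(z)|\le|z|_V$ for all $z$ and $\chi(z_\xi)=|z_\xi|_V$. Then

$$|z_\xi|_V=\mathbb E[\xi(a)\chi(a)]\le\tfrac12\mathbb E\xi(a)^2+\tfrac12\mathbb E\chi(a)^2,$$

and hence

$$\|S_\xi\|\le e^{\mathbb E\chi(a)^2/2}=\mathbb Ee^{\chi(a)}\le\mathbb Ee^{|a|_V}\le e^{o(J)}. \tag{3.8}$$

Consider the operator valued polynomial

$$W(\zeta):=\exp\Big(\frac12\sum_{\ell=1}^J\zeta^\ell\Delta_{T_\ell}\Big)=\sum_{r\ge0}W_r\zeta^r,$$

which satisfies $W(1)=e^{\Delta_\Gamma/2}$. For $|\zeta|=\rho$, factor it according to (3.3). Apply (3.6) to $\Gamma$ and to $R_\ell$ with $\ell\le\ell_*$, and (3.5) to the remaining $R_\ell$. This yields

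$$\|W(\zeta)\|\le\mathbb Ee^{\rho^{1/2}|a|_V}\ \prod_{\ell=1}^{\ell_*}\mathbb Ee^{(2\rho^{\ell+1})^{1/2}|a_\ell''|_V}\ \exp\Big(4K^2\sum_{\ell_*<\ell<J}\rho^{\ell+1}\|R_\ell\|_\pi\Big).$$

By (3.2) and (3.4), the right-hand side is at most $e^{o(J)}$. Cauchy's estimate gives $\|W_r\|\le\rho^{-r}e^{o(J)}$ for all $r$. With $L:=\sum_{r<J}W_r$, we conclude from (3.7) and (3.8) that

$$\Big|\mathbb E\big[e^{\mathrm i\xi(a)}P(a)\big]-(S_\xi LP)(0)\Big|\le\rho^{-J}e^{o(J)}\|P\|_V. \tag{3.9}$$

4th Step: We count the nodes. The tensor $T_J$ does not occur in $L$. For $\ell<J$ write $T_\ell=\sum_{i\in I_\ell}w_ix_i\otimes x_i$, with disjoint sets $I_\ell$ of size at most $2^{\ell+1}m$. Put $\ell(i)=\ell$ for $i\in I_\ell$. Then $L$ is a linear combination of the operators $\prod_i\partial_{x_i}^{2\nu_i}$ with $\boldsymbol\nu$ in

$$\Lambda:=\Big\{\boldsymbol\nu:\sum_i\ell(i)\nu_i<J\Big\}.$$

Thus $(S_{\xi_\omega}LP_\omega)(0)$ is a linear combination of the derivatives $\partial_{z_{\xi_\omega}}^r\prod_i\partial_{x_i}^{2\nu_i}f_\omega(0)$ of total order less than $J$, with $\boldsymbol\nu\in\Lambda$. Its coefficients do not depend on $u$. By Rmk. 3.2, the sum over $\omega\in\mathcal G'$ can be approximated within $\rho^{-J}$ using at most $|\mathcal G|^2J\sum_{\boldsymbol\nu\in\Lambda}\prod_i(2\nu_i+1)$ values of $u$.

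For each fixed $q>1$,

$$\sum_{\boldsymbol\nu\in\Lambda}\prod_i(2\nu_i+1)\le2^{qJ}\prod_{\ell\ge1}\Big(\sum_{n\ge0}(2n+1)2^{-q\ell n}\Big)^{2^{\ell+1}m}\le2^{qJ}\exp\Big(Cm\sum_{\ell\ge1}2^{(1-q)\ell}\Big)\le2^{qJ}e^{o(J)}.$$

By Lemma 3.1 and (3.9), for every large $J$ we have a rule with at most $2^{qJ+o(J)}$ nodes and error at most $2^{-\kappa'J+o(J)}$. As $e_N$ is nonincreasing, $\kappa\ge\kappa'/q$. Let $q\to1$. □

**Corollary 3.4.** *Let $a$ be centred Gaussian. If $Z$ has type 2, or if $Z=C(\overline D)$ and $a$ is Hölder continuous as in Lemma 2.4 (ii), then $\kappa=s=2\sigma$.*

*Proof.* Lemma 2.4 gives $s=2\sigma$. If $\sigma=0$, use Lemma 2.3. Otherwise use Thm. 3.3, where the two bounds in (ii) now coincide. □

### 3.2 Sharpness

**Theorem 3.5.** *Let $0<2\sigma_0<s_0<1$. There is a centred Gaussian vector in a separable Banach space with*

$$\sigma=\sigma_0,\qquad s=s_0,\qquad\kappa=\frac{2\sigma_0}{1+2\sigma_0-s_0}<s_0.$$

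*It has an expansion $\sum_jg_j\psi_j$ with $\|\psi_j\|\le Cj^{-(1+s_0)/2}$.*

*Proof.* Put $\theta:=s_0-2\sigma_0\in(0,1)$ and $\kappa_0:=2\sigma_0/(1-\theta)$.

1st Step: For $i\in\mathbb N$ let

$$k_i=\lceil2^{\theta i}\rceil,\qquad d_i=\lceil2^{(1-\theta)i}\rceil,\qquad b_i=2^{-(1+s_0)i/2}.$$

Let $Z$ be an $\ell^1$-sum of Euclidean spaces, with $k_i$ copies of $\mathbb R^{d_i}$ at level $i$. Let $a$ have independent centred normal coordinates, of variance $b_i^2$ at level $i$. Level $i$ has dimension $k_id_i\asymp2^i$, which gives the bound on $\|\psi_j\|$. Its mean norm is at most $k_ib_i\sqrt{d_i}\asymp2^{-\sigma_0i}$, and its covariance has projective norm at most $k_id_ib_i^2\asymp2^{-s_0i}$. Hence $\sigma\ge\sigma_0$ and $s\ge s_0$.

2nd Step: We show $\kappa\le\kappa_0$. As in the classical lower bounds for cubature, we square a function that vanishes at the nodes.

Fix a large $i$, write $k=k_i$ and $d=d_i$, and take any $N=\lfloor d^k/2\rfloor$ nodes. Denote the level $i$ components of a vector $z$ by $z_1,\dots,z_k$. The real $k$-linear forms $B$ on $(\mathbb R^d)^k$ with $B(z_1,\dots,z_k)=0$ at every node form a space of dimension at least $d^k/2$.

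Choose $B$ standard Gaussian in this space with respect to the Hilbert–Schmidt norm, so that $\mathbb E\|B\|_{\rm HS}^2\ge d^k/2$. Its value at any $k$ unit vectors has variance at most one. The unit sphere of $\mathbb R^d$ has a $1/2$-net with at most $5^d$ points. The multilinear norm $\|B\|$ is at most $2^k$ times the maximum of $|B|$ over $k$-tuples of net points, so $\mathbb E\|B\|^2\le C4^kkd$. Hence the space contains a form with

$$\|B\|=1,\qquad\|B\|_{\rm HS}^2\ge c^kd^{k-1}. \tag{3.10}$$

For $w=x+\mathrm ix'\in\mathbb C^d$, let $\zeta^2=\sum_lw_l^2$ and $\phi(w):=\sin\zeta/\zeta$. This is an entire function of $w$. From $\operatorname{Re}\zeta^2=|x|^2-|x'|^2$ and $|\zeta|^2\le|x|^2+|x'|^2$ we get $|\operatorname{Im}\zeta|\le|x'|$ and $|x|\le|\zeta|+|x'|$. Both $|\sin\zeta|$ and $|\sin\zeta/\zeta|$ are at most $e^{|\operatorname{Im}\zeta|}$. Therefore

$$(|x|+|x'|)\,|\phi(w)|\le(1+2|x'|)e^{|x'|}\le e^{3|x'|}.$$

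Define

$$F(z):=B(kz_1,\dots,kz_k)\prod_{l\le k}\phi(kz_l).$$

On the strip, $|F(z)|\le\exp(3k\sum_l|\operatorname{Im}z_l|)\le e^{3k\varepsilon}$. Thus $e^{-6k\varepsilon}F^2$ belongs to $\mathcal H$ and vanishes at all nodes.

The vectors $ka_l\,\phi(ka_l)$, $l\le k$, are independent and rotation invariant, with squared norm $\sin^2(k|a_l|)$. Since $kb_i\sqrt d\asymp2^{-\sigma_0i}\to0$, we have $\mathbb E\sin^2(k|a_l|)\ge c\,2^{-2\sigma_0i}$. By (3.10),

$$\mathbb EF(a)^2=\|B\|_{\rm HS}^2\Big(\frac{\mathbb E\sin^2(k|a_1|)}d\Big)^k\ge c^kd^{-1}2^{-2\sigma_0ik}.$$

It follows that $\log_2(1/e_N)\le2\sigma_0ik+C(i+k)$, while $\log_2N\ge(1-\theta)ik-2$. As $i\to\infty$, also $k\to\infty$, and we obtain $\kappa\le\kappa_0$.

3rd Step: We have $\kappa_0<s_0<1$, so Thm. 3.3 forces $s<1$. The function $2\sigma/(1+2\sigma-s)$ is strictly increasing in both variables for $\sigma>0$, $s<1$. Thus

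$$\kappa_0\le\frac{2\sigma}{1+2\sigma-s}\le\kappa\le\kappa_0,$$

which gives $\sigma=\sigma_0$, $s=s_0$ and $\kappa=\kappa_0$. □

### 3.3 Convergence for bounded parameters

The frequency decomposition also applies to the parameter domain $[-1,1]^{\mathbb N}$ of [21]. As there, $\mathcal F_2$ denotes the finitely supported multiindices with no entry equal to one.

**Theorem 3.6.** *Let $y_j$ be independent and centred with $|y_j|\le1$. Suppose that $\sum_jg_j\psi_j$ converges and that $\mathbb E\|\sum_{j>n}g_j\psi_j\|\le Cn^{-\sigma_0}$ for some $\sigma_0>0$. Then, for $a=\sum_jy_j\psi_j$ and every $\delta>0$, the minimal error on $\mathcal H$ satisfies*

$$e_N\le C_\delta N^{-2\sigma_0+\delta}.$$

*Proof.* A centred variable bounded by $r$ is dominated in convex order by $r$ times a random sign, and hence by $\sqrt{\pi/2}\,rg_1$. Applying this in each coordinate shows in particular that the series for $a$ converges in $L^1$, and thus almost surely.

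1st Step: Let $0<\sigma'<\sigma_0$, $\rho=2^{\sigma'}$ and $m=\lceil J^{1/(1+\sigma_0)}\rceil$. Let $\ell(j)$ be the smallest $\ell\ge1$ with $j\le2^\ell m$, or $J$ if that number exceeds $J$. Set

$$b':=\rho\sum_{j\le2m}g_j\psi_j,\qquad b'':=\sum_{j>2m}\rho^{\ell(j)}g_j\psi_j.$$

Then $\mathbb E\|b'\|\le C$, and summation over the dyadic blocks gives $\mathbb E\|b''\|\le Cm^{-\sigma_0}$. Let $V\ne\{0\}$ have dimension at most $3m$ and contain $\psi_1,\dots,\psi_{2m}$ and $V_m(b'')$. Convex domination and Lemma 2.5 show that, for fixed $t>0$ and all real $c_j$ with $|c_j|\le\rho^{\ell(j)}$,

$$\mathbb E\exp\Big(t\Big|\sum_jc_jy_j\psi_j\Big|_V\Big)\le\mathbb Ee^{2t|b'|_V}\,\mathbb Ee^{2t|b''|_V}\le e^{C(\tau^2+m)}=e^{o(J)}. \tag{3.11}$$

In particular Lemma 3.1 applies.

Fix $\omega\in\mathcal G'$ and write $\xi=\xi_\omega$, $P=P_\omega$. The complex extension of $P$ satisfies $|P(x+\mathrm ix')|\le\|P\|_Ve^{|x|_V+|x'|_V}$. By (3.11) and the Cauchy–Schwarz inequality, the polynomial

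$$\zeta\mapsto\mathbb E\Big[e^{\mathrm i\xi(a)}P\Big(\sum_j\zeta^{\ell(j)}y_j\psi_j\Big)\Big]$$

is bounded by $e^{o(J)}$ on $|\zeta|=\rho$. Let $Q(\boldsymbol y)$ be the sum of the coefficients of $\zeta^0,\dots,\zeta^{J-1}$ in $P(\sum_j\zeta^{\ell(j)}y_j\psi_j)$. Cauchy's estimate gives

$$\Big|\mathbb E\big[e^{\mathrm i\xi(a)}P(a)\big]-\mathbb E\big[e^{\mathrm i\xi(a)}Q(\boldsymbol y)\big]\Big|\le\rho^{-J}e^{o(J)}. \tag{3.12}$$

The polynomial $Q$ involves only the finitely many variables with $\ell(j)<J$. Its monomials lie in the downward closed set $\Lambda=\{\boldsymbol\nu:\sum_j\ell(j)\nu_j<J\}$.

2nd Step: Put $\lambda_j(f):=\mathbb E[e^{\mathrm i\xi(\psi_j)y_j}f(y_j)]$. By independence, the second expectation in (3.12) is $(\bigotimes_{\ell(j)<J}\lambda_j)(Q)$ times a constant of modulus at most one.

We may assume $\lambda_j(1)\ne0$ for these $j$. Otherwise add a small multiple of evaluation at zero to $\lambda_j$; this changes the result arbitrarily little, uniformly in $u$. Let $c_j'+\mathrm ic_j'':=\lambda_j(y)/\lambda_j(1)$, and expand $Q$ around $\boldsymbol c=\boldsymbol c'+\mathrm i\boldsymbol c''$. The product functional annihilates every term with an exponent equal to one. What remains is a linear combination of the numbers $\partial^{\boldsymbol\nu}Q(\boldsymbol c)$, $\boldsymbol\nu\in\Lambda\cap\mathcal F_2$.

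The number $\partial^{\boldsymbol\nu}Q(\boldsymbol c)$ is the value at $w=\mathrm i$ of $\partial^{\boldsymbol\nu}Q(\boldsymbol c'+w\boldsymbol c'')$, a polynomial of degree less than $J$. It is therefore a linear combination of derivatives at the origin of

$$(\zeta,w,\boldsymbol t)\mapsto f_\omega\Big(\sum_{\ell(j)<J}\zeta^{\ell(j)}(c_j'+wc_j''+t_j)\psi_j\Big).$$

These derivatives are in real variables, of order less than $J$ in each of $\zeta$ and $w$, and of order $\boldsymbol\nu$ in $\boldsymbol t$. By Rmk. 3.2, all frequencies together require at most $|\mathcal G|^2J^2\sum_{\boldsymbol\nu\in\Lambda\cap\mathcal F_2}\prod_j(\nu_j+1)$ values of $u$. For fixed $q>1$,

$$\sum_{\boldsymbol\nu\in\Lambda\cap\mathcal F_2}\prod_j(\nu_j+1)\le2^{qJ/2}\prod_{\ell\ge1}\Big(1+\sum_{n\ge2}(n+1)2^{-q\ell n/2}\Big)^{2^\ell m}\le2^{qJ/2}e^{Cm}.$$

We obtain error $2^{-\sigma'J+o(J)}$ with at most $2^{qJ/2+o(J)}$ nodes, so $\kappa\ge2\sigma'/q$. Let $\sigma'\to\sigma_0$ and $q\to1$. □

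**Remark 3.7.** Thm. 3.6 needs neither $(\|\psi_j\|)_j\in\ell^1$ nor localization of the $\psi_j$. It does not contain [21, Thm. 3.3]. That theorem requires holomorphy only on a union of polydiscs containing the parameter domain, has no loss in the exponent, and concerns the Smolyak rule itself.

## 4 Examples

### 4.1 Summable expansions

Let $a=\sum_jg_j\psi_j$ converge, with $(\|\psi_j\|)_j\in\ell^p$ nonincreasing and $0<p<2$. Stechkin's lemma gives

$$\gamma_n\le\sum_{j>n}\|\psi_j\|^2\le Cn^{-(2/p-1)}. \tag{4.1}$$

**Example 4.1** ($p<1$). By Thm. 3.3 (i), $\kappa=s\ge2/p-1$ in every separable Banach space. Take $Z=\ell^1$ and $\psi_j=j^{-r}e_j$ with $r>1$. The image measure in $\ell^2$ has covariance rate $2r-1$, and this rate cannot decrease under a bounded linear map. Together with (4.1), this gives $\kappa=s=2r-1$. Truncation of the series converges in $\ell^1$ only with rate $r-1$.

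**Example 4.2** ($1\le p<2$). In the settings of Cor. 3.4, (4.1) still gives $\kappa\ge2/p-1$. If $Z$ has type 2, Thm. 3.6 applies with $\sigma_0=1/p-1/2$ and gives the same bound for uniform parameters.

Some condition on the space or the field is needed. Given $p\in(1,2)$, take $s_0\in(2/p-1,1)$ in Thm. 3.5. Then $(\|\psi_j\|)_j\in\ell^p$, while $\kappa\to0$ as $\sigma_0\to0$.

### 4.2 Diffusion with rough coefficients

Let $D\subset\mathbb R^d$ be a bounded Lipschitz domain, $Z=C(\overline D)$ and $F\in H^{-1}(D)$. Let $u(z)\in H_0^1(D;\mathbb C)$ solve

$$-\operatorname{div}(e^z\nabla u(z))=F. \tag{4.2}$$

For $\|\operatorname{Im}z\|<\varepsilon<\pi/2$ we have $\operatorname{Re}e^z\ge e^{-\|\operatorname{Re}z\|}\cos\varepsilon$. By the Lax–Milgram lemma and the holomorphy of operator inversion, a constant multiple of $u$ satisfies Assumption 2.1 with $\alpha=1$. Our upper error bounds thus apply to $\mathbb Eu(a)$ in $H_0^1(D)$. The lower error bounds concern the whole class $\mathcal H$, not this one equation.

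**Example 4.3** (Matérn fields). Let $a$ have Matérn covariance with smoothness $\nu>0$. Its paths are Hölder continuous. By [2], it is the restriction of a periodic stationary Gaussian field whose Fourier coefficient at frequency $\boldsymbol k$ has variance at most $C(1+|\boldsymbol k|)^{-2\nu-d}$. The Salem–Zygmund inequality [12, Ch. 6], applied to dyadic blocks, gives $l_n\le Cn^{-\nu/d}\sqrt{\log n}$ for $n\ge2$. The covariance eigenvalues in $L^2(D)$ are of exact order $j^{-1-2\nu/d}$ [20], so $\sigma=\nu/d$. Cor. 3.4 yields

$$\kappa=2\nu/d\qquad\text{for every }\nu>0.$$

For $\nu\le d/2$, (4.1) shows that no expansion with $p<1$ exists. In this range the best earlier deterministic rate for (4.2) known to us is $2\nu/d-1/2$, up to an arbitrarily small loss. It follows from [9] and the localized expansion of [2], and it is not positive for $\nu\le d/4$. For the exponential covariance, $\nu=1/2$, we obtain $\kappa=1,\ 1/2,\ 1/3$ in dimensions $d=1,2,3$.

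**Example 4.4** (Wiener integrals). For fractional Brownian motion in $C([0,1])$ with Hurst index $H\in(0,1)$, one has $l_n\asymp n^{-H}\sqrt{\log n}$ [13]. Hence $\kappa=2H$. In particular $\kappa=1$ for the Wiener measure.

**Example 4.5** (Uniform parameters). Let $Z=C([0,1])$, $\psi_j(x)=j^{-r}\sin(\pi jx)$ with $r>1/2$, and let the $y_j$ be uniform on $[-1,1]$. By the Salem–Zygmund inequality, Thm. 3.6 applies with every $\sigma_0\in(0,r-1/2)$. The covariance eigenvalues in $L^2(0,1)$ are proportional to $j^{-2r}$, so $s\le2r-1$. With Lemma 2.3 we get $\kappa=2r-1$ for all $r>1/2$. The summability hypothesis of [21] requires $r>1$.

## 5 Conclusions and Generalizations

For centred Gaussian measures and integrands satisfying Assumption 2.1, the covariance rate $s$ bounds the rate of every deterministic quadrature. It is the optimal rate in every separable Banach space once $s>1$. It is optimal for all $s$ in spaces of type 2 and for Hölder continuous fields on bounded Lipschitz domains. For $0<2\sigma<s<1$, the smallest possible value of $\kappa$ is exactly $2\sigma/(1+2\sigma-s)$.

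Thm. 2.6 does not involve the measure, and Lemma 3.1 uses only exponential moments. They may therefore be useful for other input laws, provided that polynomials can be integrated cheaply against plane waves. We have not determined whether the rates for rough fields can be reached with numerically stable rules. Nor do we know whether Thm. 3.6 remains true for integrands that are holomorphic only near the support of the input law.
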